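# The squeezing threshold for sensing continuous signals with matching marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-varying signal can hide information in correlations among many pulses. Mele, Meister, Zhao, Chen and Huang considered two sources of $T$-pulse patterns whose signs have equal marginals on any $T-c$ pulses. For $c=O(T^{0.99})$, they proved that a single-mode Gaussian sensor with squeezing $z=o(\sqrt{\log T})$ needs time $\exp(T^{1-o(1)})$ to tell the sources apart. We show that, for every $1\le c\le T/2$ and any number $n$ of sensing modes, matching marginals force hardness up to $nz^2=\Theta(\log(T/c))$ and no further. Above a large constant multiple of this scale, we construct a pair of sources that homodyne detection and unrestricted classical processing distinguish from a single pattern. Below a small constant multiple, every pair requires time $\exp(\Omega(\sqrt{cT}))$. This lower bound holds for adaptive passive networks with entangled Gaussian inputs, memory modes, non-destructive Gaussian measurements, and photon counting on modes uncorrelated with those that are kept.

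## I. Introduction

Squeezing lowers the noise with which a bosonic sensor reads a displacement. When the property of interest lies in the joint statistics of many displacements, lower noise can save an exponential number of measurements [1, 2]. Mele, Meister, Zhao, Chen and Huang [3] recently showed that such a saving survives continuous-time control, where the learner decides adaptively when to prepare, rotate and measure the sensor.

Their most general hardness result concerns hypothesis testing. Two sources emit blocks of $T$ pulses, and any $T-c$ of the signs in a block have the same distribution under both. This assumption alone makes the sources exponentially hard to distinguish at squeezing $o(\sqrt{\log T})$, provided that $c=O(T^{1-\delta})$ for a fixed $\delta>0$. At bounded squeezing, $c=o(T)$ suffices. Both restrictions come from a count of Fourier coefficients, which leaves the following question open:

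> *How much squeezing do matching marginals actually force a sensor to use?*

There is a reason to expect that the restrictions could be relaxed all the way to $c=T/2$. A weakly squeezed sensor misreads some signs, so it would seem to need sources whose patterns are far apart. But if $c\le T/2$, some pattern of one source is always adjacent to a pattern of the other (Appendix D). In particular, cosets of linear codes offer no protection against errors in this range.

In this work, we show that the expectation is false and that both restrictions are optimal. The squeezing that matching marginals force on a single mode is $\Theta(\sqrt{\log(T/c)})$. To prove this, we construct distributions whose marginals agree exactly on any fraction $1-\gamma$ of the coordinates, and whose typical patterns nevertheless differ in a fraction $\gamma^{O(1)}$ of them. The polynomial dependence on $\gamma$, uniformly in $T$, is what locates the threshold.

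We also show that a richer sensor does not lower the threshold. Ref. [3] leaves open whether its bounds extend to several modes, to non-destructive measurements, and to photon counting. For hypothesis testing, a single argument handles the first two, and also the third whenever the counted modes are uncorrelated with the rest.

## II. Main Results

We use the signal model of Ref. [3]. Fix a continuous pulse shape $\varphi$ that is positive on $(0,1)$, vanishes elsewhere and has integral one. The signal and the Hamiltonian are

$$
f(t)=\sum_{i\ge1}m_i\,\varphi(t-i+1),\qquad \hat H(t)=f(t)\sum_{j\ \mathrm{sensing}}\hat p_j .
$$

At any time, at most $n$ modes are sensing modes. Any finite number of further modes may serve as memory. Covariance matrices are normalized so that the vacuum has $V=I$.

A *network protocol with squeezing bounded by $z$* may perform the following operations:

1. add fresh modes in a Gaussian state, possibly entangled, with $V\ge z^{-2}I$;
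2. apply passive Gaussian unitaries and displacements;
3. perform a Gaussian measurement on any subset of the modes, and discard that subset;
4. perform any measurement with countably many outcomes on a subset of the modes, and discard that subset, provided that it is uncorrelated with the remaining modes given the signal and the earlier outcomes.

The operations are finite in number. They and their times may depend on all earlier outcomes, and classical processing is unrestricted.

This class contains the single-mode protocols of Ref. [3]. Operations 1–3 implement non-destructive measurements through ancillas. The proviso in operation 4 holds automatically if all modes are measured together, or if all inputs are coherent states.

### A. Testing signals with matching marginals

Call two distributions $P,Q$ on $\{\pm1\}^T$ a *$c$-matching pair* if their marginals agree on every set of at most $T-c$ coordinates.

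**Problem (CV Hypothesis Testing [3]).** The learner knows $P$ and $Q$, one of which generates the signal. In each block of $T$ pulses, the signs of the coefficients $m_i$ are a fresh sample from that source. The magnitudes $|m_i|$ are uniform on $[1/2,3/2]$, independently of each other and of the signs. The learner senses during $[0,T_{\rm sensing}]$ and must name the source with probability at least $2/3$.

### B. The squeezing threshold

**Theorem 1 (Squeezing forced by matching marginals).** *There are universal constants $a,A,C>0$ such that the following hold for all integers $n\ge1$ and $1\le c\le T/2$, and all $z\ge1$.*

1. *If $nz^2\ge A\log(T/c)$, there is a $c$-matching pair with disjoint supports, depending only on $T$ and $c$, for which pulse-by-pulse homodyne readout solves the problem with $T_{\rm sensing}=T$.*
2. *If $nz^2\le a\log(T/c)$, then for every $c$-matching pair, every network protocol with $n$ sensing modes and squeezing bounded by $z$ that solves the problem has*
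$$
T_{\rm sensing}\ \ge\ T\Big[\tfrac16\exp\big(\tfrac12Te^{-Cnz^2}\big)-1\Big]\ \ge\ T\Big[\tfrac16e^{\sqrt{cT}/2}-1\Big].
$$

The threshold is the point at which matching marginals stop guaranteeing hardness. Particular pairs stay hard beyond it. For example, the uniform distributions on even and on odd strings are $1$-matching, so they are hard up to $nz^2=a\log T$.

Part 1 shows that neither range of $c$ in Ref. [3] can be enlarged.

**Corollary 2 (Optimality of the ranges of $c$).** *Let $n=1$. If $c=T^{1-o(1)}$, some $c$-matching pair can be distinguished in time $T$ with squeezing $o(\sqrt{\log T})$. If $c=\Omega(T)$, bounded squeezing suffices for this.*

The separation in Ref. [3] uses squeezing that grows with $T$. For our pairs, a constant factor is enough.

**Corollary 3 (Separation at constant squeezing).** *There is a universal constant $C'$ with the following property. For every fixed $n$ and $z_0\ge1$, there are instances of the problem that require time $e^{\Omega(T)}$ for network protocols with squeezing bounded by $z_0$, and that homodyne readout solves in time $T$ with squeezing $C'z_0$.*

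The pairs come from the following result.

**Theorem 4 (Matching marginals at polynomial distance).** *There is a universal constant $K$ with the following property. For all $T\ge1$ and $0<\gamma\le1/2$, there are distributions $P,Q$ on $\{\pm1\}^T$ with disjoint supports, and sets $X_P,X_Q\subseteq\{\pm1\}^T$, such that:*

- *$P$ and $Q$ have equal marginals on every set of at most $(1-\gamma)T$ coordinates;*
- *$X_P$ and $X_Q$ are at Hamming distance at least $\gamma^KT$;*
- *$P(X_P)$ and $Q(X_Q)$ are both at least $1-\frac1{10}e^{-\gamma^KT}$.*

This is optimal up to the value of $K$. If the distance exceeded $\lceil\gamma T\rceil$, the sources would remain distinguishable after deleting $\lceil\gamma T\rceil$ coordinates.

#### Proof outline

***Splitting parity.*** Write $\chi(x)=\prod_ix_i$. A pair is $c$-matching exactly when $\chi\cdot(P-Q)$ has degree less than $c$. We therefore look for a set whose even and odd points are far apart, and whose normalized indicator is close in $L^1$ to a polynomial of low degree.

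The starting point is that parity on $\ell$ bits is a product of two Boolean functions, each $L^1$-close to degree $0.3\ell$. By composition, parity splits into $2^s$ independent bits, each $L^1$-close to degree $3^{-s}\ell$, with $\ell=e^{O(s)}$. Given a code, we protect each of these factors with its own copy of the code, and we wire the copies so that they rarely overlap. This preserves the distance and reduces the relative degree by a factor $e^{\Omega(s)}$, while the length grows by a factor $e^{O(s)}$. Iteration gives Theorem 4.

***Continuous-time lower bound.*** We continue the probability of each transcript to complex pulse coefficients. Its growth in imaginary directions is governed by a quadratic form whose diagonal entries are at most $nz^2$. Memory can make the off-diagonal entries just as large, so the pulses cannot be analyzed separately.

We replace the signed average over one pulse by a contour integral of slightly smaller total weight. The contour may pass through either half-plane, and we choose the one in which the off-diagonal terms help us. Every pulse then contributes a factor $1-e^{-O(nz^2)}$.

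## III. Discussion

For hypothesis testing with matching marginals, the number of sensing modes and the squeezing enter the threshold through the product $nz^2$. Ref. [3] suggested this combination on the basis of independent parallel readout. Theorem 1 shows that entanglement, memory and adaptivity within a network protocol change the threshold by at most a constant factor.

Our results have several limitations. The constants $a$ and $A$ do not match, and we have not optimized them. The pairs of Theorem 4 come from a probabilistic construction, and we give no efficient sampler or decoder. The lower bound uses the continuous distribution of the magnitudes, so it does not cover the CV Learning Parity problem of Ref. [3]. It also excludes photon counting on part of an entangled state, which can herald non-Gaussian probes.

A natural next problem is to find the smallest exponent $K$ in Theorem 4. Another is whether the threshold for $nz^2/\log(T/c)$ tends to a sharp constant.

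# Appendices

Appendix A discusses earlier work and Appendix B collects standard facts. Appendix C proves the lower bound. Appendix D proves Theorem 4, and Appendix E derives the sensing protocol and the corollaries. Logarithms are natural, implicit constants are universal unless stated otherwise, and $\kappa=nz^2\ge1$ throughout.

## Appendix A: Relation to previous work

The closest work is Ref. [3], from which we take the signal model, the testing problem, the pulse-by-pulse readout and the Fourier expansion of $P-Q$. Its explicit bound already implies part 2 of Theorem 1 for single-mode protocols with destructive Gaussian measurements. Our contributions are the converse in part 1 and the extension of part 2 to networks.

Refs. [1, 2, 4] prove exponential separations in terms of channel uses. Park and Oh [5] bound the total acquisition time for a stationary signal, against protocols that measure each time bin destructively and have no idler. These works study different tasks.

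Distributions with equal marginals are known in cryptography as boundedly indistinguishable, and they are dual to approximate degree [6]. In that language, Theorem 4 is an error-tolerant secret-sharing scheme with one-bit shares and perfect privacy. Lin et al. [7] obtain an arbitrarily small gap between privacy and reconstruction with binary shares, but their marginals agree only approximately.

Ivanisvili, Vershynin and Xie [8] construct functions of bounded sensitivity and approximate degree $0.499T$, and ask what happens above $T/2$. Corollary 12 gives a polynomial lower bound in that range. Heat smoothing for high-degree functions is known to fail in $L^1$ [8, 9], and a counterexample for $1<p<2$ has recently appeared [10]. The general phenomenon that approximation behaves differently below $L^2$ is therefore not new. We do not use those constructions. Our application needs degree within $\gamma T$ of the dimension together with distance $\gamma^{O(1)}T$.

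Several steps adapt familiar ideas. Truncating an amplitude and then squaring it is in the spirit of oracle interrogation [11]. Replacing a full product by a sparse wiring follows the idea of derandomized squaring [12]. The choice of half-plane in Lemma 6 is the classical greedy rule for balancing vectors. The fact that Gaussian measurements and passive operations cannot increase squeezing is due to Ref. [13].

## Appendix B: Preliminaries

**Gaussian states [14].** A Gaussian state with mean $r$ and covariance matrix $V$ has the Wigner function $\mathcal N(r,V/2)$. Passive unitaries act on phase space by orthogonal maps.

Let $\xi$ be distributed according to the Wigner function. The outcome of a Gaussian measurement is distributed as an affine function of the measured coordinates of $\xi$, plus independent Gaussian noise that may be zero. The remaining modes are left in the state whose Wigner function is the conditional law of their coordinates.

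The relative entropy between $\mathcal N(r+b,V/2)$ and $\mathcal N(r,V/2)$ is $b^\top V^{-1}b$.

**The cube.** Norms of functions on $\{\pm1\}^N$ refer to the uniform probability measure. We write $\chi_S(x)=\prod_{i\in S}x_i$ and $\chi=\chi_{[N]}$, and $|x|$ is the number of entries equal to $-1$. Two distributions have equal marginals on all sets of size at most $k$ exactly when their difference is orthogonal to every $\chi_S$ with $|S|\le k$.

**Hoeffding's inequality [15].** Consider a sum of at most $M$ variables with values in $\{0,1\}$, which are either independent or sampled without replacement. It exceeds its mean by $\beta M$ or more with probability at most $e^{-2\beta^2M}$.

**Runge's theorem.** Let $U\subset\mathbb C$ be compact with connected complement. Any function holomorphic near $U$ is a uniform limit of polynomials on $U$.

## Appendix C: Lower bound on the minimum sensing time

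We bound the difference between the probabilities of answering $P$ under the two sources. By conditioning on the learner's internal randomness, we may assume that its decisions are deterministic. Let $R=\lceil T_{\rm sensing}/T\rceil$, and let $m\in\mathbb R^{RT}$ list the pulse coefficients.

### 1. Analytic continuation of the transcript distribution

Let $p_y(m)$ be the density of the complete transcript $y$. We use Lebesgue measure for Gaussian outcomes and counting measure for the others.

**Lemma 5 (Growth in imaginary directions).** *Each $p_y$ extends to an entire function on $\mathbb C^{RT}$. There are real symmetric matrices $G_y$, with diagonal entries at most $\kappa$, such that*

$$
\int |p_y(m+iv)|\,e^{-v^\top G_yv}\,dy\le1\qquad\text{for all }m,v\in\mathbb R^{RT}. \tag{C1}
$$

*Proof.* Given $m$ and the earlier outcomes, the state is always Gaussian. Its covariance matrix $V$ and its mean $r+Bm$ are specified by $V,r,B$, which depend only on those outcomes. Let $b_i$ be the $i$-th column of $B$.

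To each measurement we will assign a symmetric matrix $\Gamma$, determined by the earlier outcomes, such that the density $q_o(m)$ of its outcome $o$ is entire and

$$
\int|q_o(m+iv)|\,do\le e^{v^\top\Gamma v}. \tag{C2}
$$

Let $G$ be the sum of the matrices assigned so far. Let $\tau_i\in[0,1]$ be the area of the $i$-th pulse shape that has elapsed. We check that every step preserves

$$
V\ge z^{-2}I,\qquad G_{ii}+b_i^\top V^{-1}b_i\le\kappa\tau_i^2. \tag{C3}
$$

*Fresh modes and unitaries.* These preserve the first inequality and leave both sides of the second unchanged.

*Evolution.* When a further area $\sigma$ of pulse $i$ elapses, $b_i$ changes by $\sigma u$. Here $u$ is the indicator vector of the position coordinates of the sensing modes, so $u^\top V^{-1}u\le\kappa$. By the triangle inequality, $(G_{ii}+b_i^\top V^{-1}b_i)^{1/2}$ grows by at most $\sigma\sqrt\kappa$.

*Gaussian measurements.* After removing redundant coordinates, the outcome has law $\mathcal N(o_0+Ym,\Sigma/2)$ with $\Sigma>0$. Direct substitution gives (C2), with equality, for $\Gamma=Y^\top\Sigma^{-1}Y$.

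Write $\xi=(\xi_1,\xi_2)$ for the measured and kept coordinates, and use primes for the state after the measurement. Conditioning on $o$ leaves at least as much covariance as conditioning on all of $\xi_1$. Hence $V'\ge((V^{-1})_{22})^{-1}\ge z^{-2}I$.

The pair $(o,\xi_2)$ is obtained from $\xi$ by a channel that does not depend on $m$. Compare the $i$-th unit vector $m$ with $m=0$. The chain rule and data processing for relative entropy give

$$
\Gamma_{ii}+b_i'^{\top}V'^{-1}b_i'\le b_i^\top V^{-1}b_i .
$$

*Other measurements.* Here $V=V_1\oplus V_2$, and the kept modes are unaffected. Let $B_1$ consist of the measured rows of $B$, and put $\Gamma=B_1^\top V_1^{-1}B_1$. This preserves (C3), so it remains to check (C2).

For real or complex $s$, let $\rho_s$ be the operator with Wigner function $\mathcal N(s,V_1/2)$. Replacing a real $s$ by $s+iw$ multiplies this function by

$$
\exp\big(w^\top V_1^{-1}w+2iw^\top V_1^{-1}(\xi_1-s)\big).
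$$

Let $\hat{\mathbf R}$ be the vector of quadrature operators. The Weyl relation $e^{ik\cdot\hat{\mathbf R}}e^{ik'\cdot\hat{\mathbf R}}e^{ik\cdot\hat{\mathbf R}}=e^{i(k'+2k)\cdot\hat{\mathbf R}}$ shows, by comparing characteristic functions, that

$$
\rho_{s+iw}=e^{w^\top V_1^{-1}w}\,U\rho_sU,\qquad U=e^{iw^\top V_1^{-1}(\hat{\mathbf R}-s)}.
$$

Since $U$ is unitary, $\rho_{s+iw}$ has trace norm $e^{w^\top V_1^{-1}w}$. This norm bounds $\sum_o|\operatorname{Tr}(\Pi_o\rho_{s+iw})|$ for any POVM $\{\Pi_o\}$, and $w=B_1v$ gives (C2).

If $\Pi$ has finite rank, $\operatorname{Tr}(\Pi\rho_s)$ is the overlap of a Gaussian with a square-integrable function, and is entire in $s$. For bounded $\Pi$, it is a locally bounded pointwise limit of such functions, and is again entire.

Finally, $p_y$ is the product of the densities $q_o$ along the transcript. Let $G_y$ be the final value of $G$. By (C2), each factor $|q_o(m+iv)|e^{-v^\top\Gamma v}$ is a sub-probability kernel. Their product therefore gives total mass at most one to the complete transcripts, which is (C1). ∎

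### 2. A contour inequality

Let $\nu$ be the signed measure with density $\frac12\operatorname{sgn}(t)$ on $\Omega=\{t\in\mathbb R:\frac12\le|t|\le\frac32\}$. Its total variation $|\nu|$ is a probability measure.

**Lemma 6 (Contraction for every pulse).** *There is a universal constant $C$ with the following property. For every $\kappa\ge1$ there is a compactly supported positive measure $\mu$ on $\mathbb C$, of mass at most $1-e^{-C\kappa}$, such that*

$$
\Big|\int F\,d\nu^{\otimes k}\Big|\le\int|F(\zeta)|\,e^{-v^\top Gv}\,d\mu^{\otimes k}(\zeta),\qquad v=\operatorname{Im}\zeta,
$$

*for every $k$, every entire $F$ on $\mathbb C^k$, and every real symmetric $G$ with diagonal entries at most $\kappa$.*

*Proof.* Call $[-\frac12,\frac12]$ the gap. Call the upper semicircle of radius $3/2$ about the origin the arc.

*An auxiliary polynomial.* The closed $\frac1{10}$-neighborhoods $U_0$ of the gap and $U_1$ of the arc are disjoint, and their union has connected complement. Runge's theorem gives a fixed polynomial $q$ with $|q|\le0.1$ on $U_0$ and $|1-q|\le0.1$ on $U_1$. Put

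$$
W=\sum_{j>N/2}\binom Nj q^j(1-q)^{N-j}.
$$

Then $|W|\le0.44^{N/2}$ on $U_0$ and $|1-W|\le0.44^{N/2}$ on $U_1$. On the disc of radius two, $|W|\le e^{O(N)}$.

Let $\varepsilon=e^{-9\kappa/4}/20$. By Cauchy's estimates, a choice $N=O(\kappa)$ ensures that:

- $|W|,|W'|\le\varepsilon$ on the gap;
- $|1-W|,|W'|\le\varepsilon$ on the arc;
- $|W'|\le\Lambda$ on $\Omega$, for some $1\le\Lambda\le e^{O(\kappa)}$.

*One variable.* Set $\lambda=1/(4\Lambda^2)$. On the counterclockwise boundary of the upper half-disc of radius $3/2$, define the complex measure

$$
\omega=\nu-\lambda W'(\zeta)\,d\zeta .
$$

By Cauchy's theorem, $\int F\,d\nu=\int F\,d\omega$ for every entire $F$. Since $\nu$ is real, applying this to $\overline{F(\bar\zeta)}$ also gives $\int F\,d\nu=\int F(\bar\zeta)\,d\bar\omega(\zeta)$.

Define $\mu$ to be $|\omega|$ on the real segment, $e^{9\kappa/4}|\omega|$ on the arc, and the mirror image of the latter on the lower semicircle. For every real $\theta$,

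$$
\Big|\int F\,d\nu\Big|\le\int|F(\zeta)|\,e^{-\theta v-\kappa v^2}\,d\mu(\zeta). \tag{C4}
$$

Indeed, use the upper contour if $\theta\le0$ and the lower contour otherwise. On the chosen contour, $\theta v\le0$ and $v^2\le9/4$.

*The mass of $\mu$.* The inequality $|u|\le\frac14+|u|^2$ gives, on $\Omega$,

$$
\big|\tfrac12\operatorname{sgn}(t)-\lambda W'(t)\big|\le\tfrac12-\lambda\operatorname{sgn}(t)\operatorname{Re}W'(t)+\lambda^2\Lambda^2 .
$$

Moreover,

$$
\int_\Omega\operatorname{sgn}(t)\operatorname{Re}W'(t)\,dt=\operatorname{Re}\big[W(\tfrac32)+W(-\tfrac32)-W(\tfrac12)-W(-\tfrac12)\big]\ge2-4\varepsilon .
$$

The gap has mass at most $\lambda\varepsilon$, and the two semicircles together have mass at most $3\pi\lambda/20$. Hence

$$
\mu(\mathbb C)\le1-\lambda\big(2-5\varepsilon-\tfrac{3\pi}{20}\big)+2\lambda^2\Lambda^2\le1-\frac1{8\Lambda^2}\le1-e^{-C\kappa}.
$$

*Several variables.* Let $F_j(\zeta_1,\dots,\zeta_j)$ be the integral of $F$ against $\nu$ in its last $k-j$ variables, and put

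$$
I_j=\int|F_j|\exp\Big(-\sum_{i,l\le j}G_{il}v_iv_l\Big)d\mu^{\otimes j}.
$$

Fix $\zeta_1,\dots,\zeta_{j-1}$ and apply (C4) in $\zeta_j$ with $\theta=2\sum_{i<j}G_{ij}v_i$. Since $G_{jj}\le\kappa$, this yields $I_{j-1}\le I_j$. The lemma is the resulting inequality $I_0\le I_k$. ∎

### 3. Proof of Theorem 1, part 2

Put $\delta=e^{-C\kappa}$, and let $g(m)$ be the probability that the protocol answers $P$. Fix a set $S$ of pulses, and fix real values for all other coefficients. Apply Lemma 6 to each $p_y$, with the principal submatrix of $G_y$ indexed by $S$. The measure $\mu$ does not depend on $y$, so (C1) gives

$$
\Big|\int g\,d\nu^{\otimes S}\Big|\le\int d\mu^{\otimes S}\int|p_y(\zeta)|\,e^{-v^\top G_yv}\,dy\le(1-\delta)^{|S|}. \tag{C5}
$$

Let $\mathsf P,\mathsf Q$ be the laws of the coefficients in one block under the two sources. For a $c$-matching pair, the Fourier expansion of $P-Q$ gives

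$$
\mathsf P-\mathsf Q=\sum_{|S|>T-c}\big(\mathbb E_P\chi_S-\mathbb E_Q\chi_S\big)\;\nu^{\otimes S}\otimes|\nu|^{\otimes([T]\setminus S)} .
$$

There are at most $(eT/c)^c$ terms, and each coefficient has modulus at most two. Change the $R$ blocks from $\mathsf P$ to $\mathsf Q$ one at a time, and apply (C5) to each term. A protocol that solves the problem must satisfy

$$
\frac13\le\Big|\int g\,d\mathsf P^{\otimes R}-\int g\,d\mathsf Q^{\otimes R}\Big|\le2R\,(eT/c)^c\,e^{-\delta(T-c)} .
$$

Write $\gamma=c/T$, and suppose that $\kappa\le a\log(1/\gamma)$. If $a\le1/(2C)$, then $\delta\ge\sqrt\gamma$. Since $\kappa\ge1$, we also have $\gamma\le e^{-1/a}$. For a small enough universal $a$, this implies $\gamma\le1/4$ and $\gamma\log(e/\gamma)\le\sqrt\gamma/4$.

The right-hand side above is then at most $2Re^{-\delta T/2}$, so $R\ge e^{\delta T/2}/6$. The result follows from $T_{\rm sensing}\ge T(R-1)$ and $\delta T\ge\sqrt{cT}$. ∎

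## Appendix D: Distributions with matching marginals at polynomial distance

We first explain why Theorem 4 needs an exceptional probability. Let $P\ne Q$ be $c$-matching with $c\le T/2$, and put $f=P-Q$. The adjacency operator of the cube has eigenvalue $T-2|S|$ on $\chi_S$, which is negative on the Fourier support of $f$. Thus $\sum_{x\sim x'}f(x)f(x')<0$, and some edge joins the two supports. Our construction makes the endpoints of such edges rare.

### 1. Substitution in $L^1$

Call a map $\psi:\{\pm1\}^\ell\to\{\pm1\}^r$ *balanced* if it sends the uniform distribution to the uniform distribution.

We view a function on $(\{\pm1\}^r)^M$ as having $M$ *cells* of $r$ variables each. Given $d\le1$, the *cost* of a monomial is a sum over cells. A cell costs $0$ if the monomial uses none of its variables, $d$ if it uses one, and $1$ if it uses several.

**Lemma 7 (Substitution).** *Let $\psi$ be balanced, and suppose that each component $\psi_t$ is within $L^1$ distance $\eta$ of a real polynomial $\tilde\psi_t$ of degree at most $d\ell$. Let $H$ be a real function on $(\{\pm1\}^r)^M$ whose monomials all cost at most $\theta M$. Then, for every $\beta\ge8r\eta$, the function $H(\psi(x^1),\dots,\psi(x^M))$ is within $L^1$ distance $\|H\|_1e^{-\beta M/2}$ of a real polynomial of degree at most $(\theta+\beta)M\ell$.*

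*Proof.* For a function $\phi$ on one cell, with Fourier coefficients $\hat\phi$, define

$$
\mathcal J\phi=\phi\circ\psi,\qquad \mathcal E\phi=\sum_{t=1}^r\hat\phi(\{t\})(\psi_t-\tilde\psi_t),\qquad \mathcal R=\mathcal J-\mathcal E .
$$

The map $\mathcal J$ is an $L^1$ isometry. With $\epsilon=r\eta$, the $L^1\to L^1$ norms satisfy $\|\mathcal E\|\le\epsilon$ and $\|\mathcal R\|\le1+\epsilon$. Such norms are attained at point masses, so they multiply under tensor products.

Expand

$$
\mathcal J^{\otimes M}H=\sum_{U\subseteq[M]}\big(\mathcal E^{\otimes U}\otimes\mathcal R^{\otimes([M]\setminus U)}\big)H,
$$

and keep the terms with $|U|\le\beta M$. The map $\mathcal R$ fixes the constant function and sends the $t$-th variable to $\tilde\psi_t$. Any function of $\ell$ bits has degree at most $\ell$. Hence the kept terms have degree at most $(\theta+\beta)M\ell$.

The remaining terms have total norm at most $\|H\|_1$ times

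$$
\sum_{j>\beta M}\binom Mj\epsilon^j(1+\epsilon)^{M-j}\le e^{-\beta M}(1+\epsilon+e\epsilon)^M\le e^{-(\beta-4\epsilon)M}\le e^{-\beta M/2}. \qquad∎
$$

The hypothesis on $\eta$ does not involve $M$. This will let us keep the cell length fixed while the number of cells grows.

### 2. Splitting parity

An *$(r,d,\eta)$-splitting of length $\ell$* is a balanced map $\psi:\{\pm1\}^\ell\to\{\pm1\}^r$ such that $\prod_t\psi_t=\chi$ and each $\psi_t$ is within $L^1$ distance $\eta$ of a real polynomial of degree at most $d\ell$.

**Lemma 8 (Two factors).** *Let $B_0=10^6$. For every integer $L\ge1$, there is a $(2,0.3,e^{-L})$-splitting of length $B_0L$.*

*Proof.* Put $k=B_0L-2$. On $\{\pm1\}^k$, consider

$$
g(x)=e^{i\pi|x|/4}=\prod_{j=1}^ke^{i\pi/8}\Big(\cos\frac\pi8-ix_j\sin\frac\pi8\Big).
$$

Since $g^2=i^{|x|}$, the functions $g_\pm=\operatorname{Re}[(1\pm i)g^2]$ take values in $\{\pm1\}$. Their product is $\operatorname{Re}g^4=(-1)^{|x|}$. With two more input bits, define

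$$
\psi(x,y_1,y_2)=\big(y_1g_+(x),\ y_2g_-(x)\big).
$$

This map is balanced, and the product of its components is the parity of all $k+2$ bits.

By the product formula, the squared Fourier mass of $g$ is distributed over degrees as $\mathrm{Bin}(k,\sin^2\frac\pi8)$, where $\sin^2\frac\pi8<0.147$. Let $\tilde g$ be the part of $g$ of degree at most $0.149k$. Hoeffding's inequality gives $\|g-\tilde g\|_2\le e^{-4\cdot10^{-6}k}$. By Cauchy–Schwarz,

$$
\|g^2-\tilde g^2\|_1\le\|g-\tilde g\|_2\,\|g+\tilde g\|_2\le2e^{-4\cdot10^{-6}k}.
$$

Replace $g$ by $\tilde g$ in the definition of $\psi$. The resulting polynomials have degree at most $0.298k+1\le0.3(k+2)$, and error at most $2\sqrt2\,e^{-4\cdot10^{-6}k}\le e^{-L}$. ∎

**Lemma 9 (Many factors).** *For every $j\ge0$, with $s=2^j$, there is an integer $B_j\le e^{O(s)}$ such that a $(2^s,3^{-s},e^{-L})$-splitting of length $B_jL$ exists for every integer $L\ge1$.*

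*Proof.* Starting from $d_0=0.3$ and $B_0=10^6$, define

$$
\beta_j=d_j^2/10,\qquad d_{j+1}=d_j^2+\beta_j,\qquad L_j=\lceil\log(8/\beta_j)\rceil,\qquad B_{j+1}=3L_jB_j^2 .
$$

Then $d_j=0.33^{2^j}/1.1\le3^{-2^j}$ and $L_j=O(2^j)$. The increments of $2^{-j}\log B_j$ are $2^{-j-1}\log(3L_j)$, which are summable. Thus $B_j\le e^{O(2^j)}$. Induction also gives $B_j\ge20/d_j^2=2/\beta_j$.

We prove by induction that there are splittings with $2^{2^j}$ components, relative degree $d_j$, error $e^{-L}$ and length $B_jL$. Lemma 8 is the case $j=0$.

Given the claim for $j$, take an outer splitting $\phi$ of length $M=3LB_j$ and error $e^{-3L}$. Take an inner splitting $\psi$ of length $B_jL_j$ and error at most $\beta_j/8$. For all pairs of components, define

$$
\Psi_{u,t}(x^1,\dots,x^M)=\phi_u\big(\psi_t(x^1),\dots,\psi_t(x^M)\big).
$$

All the bits $\psi_t(x^k)$ are independent and uniform, so $\Psi$ is balanced. Multiplying first over $u$ and then over $t$ gives the parity of the whole input. The length is $B_{j+1}L$, and the number of components has been squared.

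Replacing $\phi_u$ by its approximant $\tilde\phi_u$ changes $\Psi_{u,t}$ by at most $e^{-3L}$ in $L^1$. Apply Lemma 7 to $H=\tilde\phi_u$ and the one-component map $\psi_t$, with $\theta=d_j^2$ and $\beta=\beta_j$. Since $\|H\|_1\le2$, we obtain relative degree $d_{j+1}$ and total error at most

$$
e^{-3L}+2e^{-\beta_jM/2}\le3e^{-3L}\le e^{-L}. \qquad∎
$$

### 3. Codes of low approximate degree

An *$(N,\gamma,\Delta,\eta)$-code* is a nonempty set $X\subseteq\{\pm1\}^N$ with two properties:

- any two points of $X$ with opposite parity are at distance at least $\Delta$;
- the density $u_X=2^N\mathbf 1_X/|X|$ is within $L^1$ distance $\eta$ of a real polynomial of degree at most $\gamma N$.

**Lemma 10 (Initial code).** *For all sufficiently large $N$, there is an $(N,3/4,N/100,0)$-code.*

*Proof.* Choose $q=\lfloor N/8\rfloor$ independent uniform subsets $S_j\subseteq[N]$. Let $X$ be the subgroup on which all the $\chi_{S_j}$ equal one. Then $u_X$ is the sum of the characters in the group that they generate.

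One of these characters has degree above $3N/4$ with probability at most $2^qe^{-N/8}$. At most $2^{0.081N}$ points have $0<|x|<N/100$, and each lies in $X$ with probability $2^{-q}$. Both failure probabilities tend to zero. ∎

**Lemma 11 (Lifting).** *Suppose that there is an $(N,\gamma,\Delta,\eta)$-code with $0<\gamma\le1$, and put $\beta=\gamma^2/100$. Suppose also that there is an $(r,d,\beta/(8r))$-splitting of length $\ell$, with $r\ge2$ and $d\le1/2$. Put $D=\lceil r/\beta^2\rceil$. Then there is an $(ND\ell,\gamma',\Delta,\eta')$-code, where*

$$
\gamma'=rd\gamma+(1-2d)\binom r2(\gamma^2+\beta)+\beta,\qquad 1+\eta'=(1+\eta)^r(1+e^{-N}).
$$

*Proof.* Let $X$ be the code, $h$ its approximating polynomial and $\psi$ the splitting. Put $M=ND$.

*Wiring.* We need maps $\pi_1,\dots,\pi_r:[M]\to[N]$, with all fibers of size $D$, such that

$$
|\pi_t^{-1}(S)\cap\pi_{t'}^{-1}(S')|\le(\gamma^2+\beta)M\qquad\text{whenever }t\ne t'\text{ and }|S|,|S'|\le\gamma N. \tag{D1}
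$$

Choose the maps independently and uniformly. Each intersection size is hypergeometric with mean at most $\gamma^2M$. By Hoeffding's inequality and a union bound, (D1) fails with probability at most $r^24^Ne^{-2\beta^2M}\le r^24^Ne^{-2rN}<1$. Fix maps for which it holds.

*The new code.* For $x=(x^1,\dots,x^M)\in(\{\pm1\}^\ell)^M$, define $r$ words of length $N$ by

$$
y^{(t)}_v(x)=\prod_{k:\ \pi_t(k)=v}\psi_t(x^k).
$$

Let $X'$ consist of those $x$ for which all $r$ words lie in $X$. For uniform $x$, these words are independent and uniform. Therefore $X'$ is nonempty, and $u_{X'}=\prod_tu_X(y^{(t)})$.

*Distance.* We have $\chi(x)=\prod_t\chi(y^{(t)}(x))$. If $x,x'\in X'$ have opposite parity, then so do $y^{(t)}(x)$ and $y^{(t)}(x')$ for some $t$. These two words differ in at least $\Delta$ coordinates. Different coordinates of $y^{(t)}$ depend on disjoint sets of input bits, so $x$ and $x'$ are at distance at least $\Delta$.

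*Degree.* Regard $H=\prod_th(y^{(t)})$ as a function of the bits $\psi_t(x^k)$, grouped into cells by $k$. Independence gives

$$
\|H\|_1\le(1+\eta)^r,\qquad\|H-u_{X'}\|_1\le(1+\eta)^r-1 .
$$

A monomial of $H$ is specified by sets $S_1,\dots,S_r$ of size at most $\gamma N$. In cell $k$ it uses $q_k=|\{t:\pi_t(k)\in S_t\}|$ variables. That cell costs at most $dq_k+(1-2d)\binom{q_k}2$, because this expression equals $0,d,1$ at $q_k=0,1,2$ and is nondecreasing. By the fiber sizes and (D1),

$$
\sum_kq_k\le r\gamma M,\qquad\sum_k\binom{q_k}2\le\binom r2(\gamma^2+\beta)M .
$$

Every monomial thus costs at most $(\gamma'-\beta)M$. Since $\beta M/2\ge N$, Lemma 7 approximates $H$ by a polynomial of degree at most $\gamma'M\ell$, with error at most $(1+\eta)^re^{-N}$. Adding the two errors gives $\eta'$. ∎

### 4. Proof of Theorem 4

Start with the code of Lemma 10, at a length $N_0$ to be chosen below, and lift it repeatedly. The distance bound stays $N_0/100$. The factor by which a lift multiplies the length does not depend on $N_0$. Put $\gamma_j=6^{-2^j}$.

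*The first lifts.* Use the splittings of Lemma 8. A relative degree $\alpha\le3/4$ becomes

$$
0.6\alpha+0.414\alpha^2\le0.92\alpha .
$$

A fixed number of lifts therefore reaches $\gamma_2$, and multiplies the length by a constant.

*From $\gamma_j$ to $\gamma_{j+1}$.* Let $j\ge2$ and $s=2^j$, and use the splittings of Lemma 9. A relative degree $\alpha\le\gamma_j=6^{-s}$ becomes at most

$$
(2/3)^s\alpha+4^s\alpha^2\le2(2/3)^s\alpha\le0.8^s\alpha,
$$

where the last step uses $s\ge4$. Apply this with $\alpha=0.8^{ks}\gamma_j$ for $k=0,\dots,8$. Since $0.8^9<1/6$, these nine lifts reach $\gamma_{j+1}$.

In each of them, $r$ and $1/\beta$ are $e^{O(s)}$. Hence $D=e^{O(s)}$, and $\ell=B_j\lceil\log(8r/\beta)\rceil=e^{O(s)}$.

*Total length.* Let $J\ge2$ be least with $\gamma_J\le\gamma/2$. Then $2^J=O(\log(1/\gamma))$. The lifts up to $\gamma_J$ multiply the length by an integer

$$
Z\le\exp\Big(O\Big(\sum_{j\le J}2^j\Big)\Big)\le\gamma^{-K_0},
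$$

where $K_0$ is universal.

*Total error.* At length $N$, the error satisfies $\log(1+\eta)\le(N/N_0-1)e^{-N_0}$. This holds initially. It is preserved because a lift multiplies $\log(1+\eta)$ by $r\ge2$ and adds at most $e^{-N_0}$, while it multiplies the length by at least $r$. The final error thus satisfies $\log(1+\eta)\le Ze^{-N_0}$.

*Choice of parameters.* Put $\Delta=\gamma^KT$. If $\Delta\le1$, the uniform distributions on even and odd strings prove the theorem. Otherwise, take $N_0=\lfloor T/Z\rfloor\ge\frac12\gamma^{-(K-K_0)}\Delta$. Because $\gamma\le1/2$, a large enough universal $K$ ensures that Lemma 10 applies and that

$$
N_0\ge100\Delta,\qquad Ze^{-N_0}\le e^{-\Delta}/100,\qquad Z\le\gamma T/2 .
$$

Pad the final code to length $T$ with fewer than $Z$ coordinates fixed to $+1$. This multiplies its density and its approximant by $\prod(1+x_i)$ over the new coordinates, which leaves the error unchanged. We obtain $X\subseteq\{\pm1\}^T$ and a real polynomial $h$ with

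$$
\deg h<\gamma T,\qquad\|h-u_X\|_1\le\eta\le e^{-\Delta}/50 .
$$

Let $X_P$ and $X_Q$ be the points of $X$ with $\chi=1$ and $\chi=-1$, respectively. They are at distance at least $\Delta$.

*The distributions.* Every monomial of $f=\chi h$ has degree greater than $(1-\gamma)T$. In particular $\mathbb Ef=0$, so the positive and negative parts $f_\pm$ have the same $L^1$ norm, which is at least $(1-\eta)/2$.

Let $P$ and $Q$ be proportional to $f_+$ and $f_-$. Their supports are disjoint. Their difference is proportional to $f$, so the required marginals agree.

Outside $X_P$ we have $\chi u_X\le0$, and hence $f_+\le|h-u_X|$. Therefore

$$
1-P(X_P)\le\frac{2\eta}{1-\eta}\le\frac{e^{-\Delta}}{10}.
$$

The same argument applies to $Q$ and $X_Q$. ∎

## Appendix E: Protocol and consequences

### 1. Proof of Theorem 1, part 1

Take $P,Q,X_P,X_Q$ from Theorem 4 with $\gamma=c/T$. This pair is $c$-matching. The protocol senses one block:

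1. At the start of each pulse, prepare each sensing mode with zero mean and covariance matrix $\operatorname{diag}(z^{-2},z^2)$.
2. At the end of pulse $i$, measure the $n$ positions. Let $\tilde x_i$ be the sign of their average.
3. Answer $P$ if $\tilde x$ is at distance less than $\gamma^KT/2$ from $X_P$. Otherwise answer $Q$.

The average in step 2 is $m_i$ plus centered Gaussian noise of variance $1/(2\kappa)$. Since $|m_i|\ge1/2$, each sign is wrong with probability at most $\frac12e^{-\kappa/4}$.

Set $A=4(K+3)$. By Markov's inequality, the probability of making at least $\gamma^KT/2$ errors is at most

$$
\gamma^{-K}e^{-\kappa/4}\le\gamma^3\le\tfrac18 .
$$

The true pattern lies outside the set associated with its source with probability at most $1/10$. If neither event occurs, the distance between $X_P$ and $X_Q$ makes the answer correct. The error probability is at most $1/8+1/10<1/3$. ∎

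### 2. Proofs of the corollaries

*Proof of Corollary 2.* A pair that is $c$-matching is also $c'$-matching for every $c'\ge c$, so we may assume that $c\le T/2$. Apply part 1 of Theorem 1 with $z^2=A\log(T/c)$. This is $o(\log T)$ if $c=T^{1-o(1)}$, and bounded if $c=\Omega(T)$. ∎

*Proof of Corollary 3.* We may assume that $a\le1$. Put $\gamma=e^{-nz_0^2/a}$ and $c=\lfloor\gamma T\rfloor$. For $T\ge1/\gamma$, we have $\gamma T/2\le c\le T/2$ and

$$
nz_0^2\le a\log(T/c)\le2nz_0^2 .
$$

Take the pair from part 1 of Theorem 1. It is distinguished in time $T$ with squeezing $\sqrt{2A/a}\,z_0$. By part 2, squeezing $z_0$ requires time $e^{\Omega(\sqrt\gamma\,T)}$, where $\gamma$ depends only on $n$ and $z_0$. ∎

### 3. A consequence for polynomial approximation

For a real function $g$ on $\{\pm1\}^T$, let $s(g)=\max_x\sum_{x'\sim x}|g(x)-g(x')|$. The Jackson constant $J(T,d)$ is the least number such that every $g$ is within uniform distance $J(T,d)\,s(g)$ of a polynomial of degree at most $d$. Ref. [8, Corollary 8] proves that $J(T,T-c)\le3c/T$. Theorem 4 shows that the decay in $c/T$ cannot be faster than polynomial.

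**Corollary 12 (Jackson constant at high degree).** *For all integers $1\le c\le T/2$, we have $J(T,T-c)\ge\frac25(c/T)^K$.*

*Proof.* Apply Theorem 4 with $\gamma=c/T$, and let $g(x)=\min\{1,\operatorname{dist}(x,X_P)/(\gamma^KT)\}$. Then $s(g)\le\gamma^{-K}$ and $\mathbb E_Qg-\mathbb E_Pg\ge4/5$. A polynomial of degree at most $T-c$ has the same expectation under $P$ and $Q$, so its uniform distance from $g$ is at least $2/5$. ∎
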